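# Label Noise of Variance log T Makes Return-Conditioned Trajectories Monotone and Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative auto-bidding learns the distribution of a trajectory given its return. AIGB-Pearl requires this distribution to be Wasserstein-Lipschitz in the return, and it calibrates the requirement by the Lipschitz constant of the offline data. We ask how large that constant is. With exact return labels it can be exponential in the horizon $T$. We prove that Gaussian label noise of variance $O(b^2\log T)$, where $b$ is the reward range of one step, removes all dependence on $T$. For independent steps with arbitrary laws, the whole trajectory then increases stochastically with its label. This is a version of Efron's monotonicity theorem that needs no log-concavity. It follows that the Wasserstein distance between two conditional laws equals their difference in expected spend, and that the Lipschitz constant is at most the largest bid scaling factor. The order $\log T$ is optimal for both monotonicity and boundedness. A horizon-free bound also holds for uniformly mixing Markov data, with variance of order $b^2\log^3T$.

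## 1 Introduction

Return-conditioned generative models are a common approach to offline decision-making (Chen et al., 2021), including auto-bidding (Guo et al., 2024). A planner is fitted to the law $p_D(\tau|y)$ of logged trajectories with quality $y$ and is then queried at a high value of $y$.

AIGB-Pearl (Mou et al., 2025) controls this query by requiring the planner to be $L_p$-Lipschitz in $y$ for the 1-Wasserstein distance $W_1$. Its sub-optimality bound grows linearly in $L_p$. Since the planner must also imitate the data, Eq. 10 of that paper bounds $L_p$ from below by

$$L_D\triangleq\sup_{y_1\ne y_2}\frac{W_1(p_D(\tau|y_1),p_D(\tau|y_2))}{|y_1-y_2|}.\tag{1}$$

However, $L_D$ is only estimated from samples there, and no upper bound is given. A small increase of $y$ can force a large rearrangement of the trajectory, with some steps spending more and others less. Efron (1965) rules this out for independent log-concave rewards. Auction rewards are sums of irregular impression values and need not be log-concave.

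We therefore ask: *how precisely can we condition on the return, if a higher return is to mean a higher trajectory and $L_D$ is to stay bounded as the horizon grows?*

We measure precision by the standard deviation $\lambda$ of Gaussian noise added to the label. For independent steps the answer is $\lambda\asymp b\sqrt{\log T}$, far below the typical spread $b\sqrt T$ of the return. We prove four results. (i) Above this level the conditional law is exactly monotone, at every label and for all step distributions. (ii) The constant in Eq. 1 then has a closed form and is at most the largest bid scaling factor. (iii) A horizon-free bound persists for Markov data, with polylogarithmic noise. (iv) Below a constant multiple of this level, monotonicity can fail and the constant can grow polynomially in $T$. Earlier work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Problem Statement

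Fix an advertiser and a horizon $T\ge2$. A trajectory is a sequence of cost ratios $\tau=(c_1,\dots,c_T)\in\prod_t\mathcal C_t$, where each $\mathcal C_t\subset\mathbb R$ is a bounded Borel set. Logged trajectories have law $p_D$. As in Eq. 13 of Mou et al. (2025), $W_1$ uses the distance $\sum_t|c_t-c_t'|$. Our upper bounds therefore also hold for the smaller Frobenius distance. Logarithms are natural.

The trajectory quality is

$$S(\tau)=\sum_{t=1}^Tf_t(c_t),\qquad f_t\text{ nondecreasing},\qquad\sup f_t-\inf f_t\le b.$$

This is the model in the proof of Theorem 1 of Mou et al. (2025), where each step has a fixed set of impressions sold by second-price auction. Let $a_m$ bound the bid scaling factor and let $R_m$ bound the ratio of value to price. Every impression won has a ratio in $[1/a_m,R_m]$, so

$$\frac{c'-c}{a_m}\le f_t(c')-f_t(c)\le R_m(c'-c)\qquad\text{for }c<c'\text{ in }\mathcal C_t.\tag{2}$$

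A function is *increasing* if it is nondecreasing in each coordinate.

### 2.2 Exact and Noisy Labels

With exact labels, Eq. 2 does not control $L_D$. Let $f_t(c)=c$ and let the $c_t$ be independent and uniform on $\{0,w_t\}$, where the $w_t\in[b/2,b]$ have distinct subset sums. The label then determines the trajectory. Two of the $2^T$ labels lie within $Tb/(2^T-1)$ of each other, so $L_D\ge(2^T-1)/(2T)$.

**Definition 1 (Noisy-Label Conditional Law).** Let $Y=S(\tau)+\lambda Z$, where $\lambda>0$ and $Z\sim\mathcal N(0,1)$ is independent of $\tau$. The law of $\tau$ given $Y=y$ is

$$p_\lambda(\mathrm d\tau|y)\propto e^{-(y-S(\tau))^2/2\lambda^2}\,p_D(\mathrm d\tau),\qquad y\in\mathbb R.$$

We write $\mathbb E_y$ for expectation under this law and $L_D(\lambda)$ for its constant in Eq. 1.

This is the law targeted by conditional behavior cloning when fresh noise is added to each training label.

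## 3 Method

Section 3.1 establishes monotonicity, Section 3.2 computes the Lipschitz constant, and Section 3.3 treats dependent steps. Throughout, $C_0=10^8$. We have not tried to optimize this constant.

### 3.1 Monotone Conditioning

**Theorem 1 (Monotonicity in the Label).** *Let $c_1,\dots,c_T$ be independent, with arbitrary laws, and let $\lambda^2\ge C_0b^2\log T$. For every bounded measurable increasing $F$, the function $y\mapsto\mathbb E_yF(\tau)$ is nondecreasing on $\mathbb R$.*

**The idea** is to draw two trajectories and reveal the two costs at each step, without revealing which trajectory has which. Only fair signs remain random. The Gaussian likelihood then factorizes, and both the step laws and $y$ drop out. What is left is the following inequality. For $v>0$, put

$$\phi(s)=e^{-s^2/2v},\qquad g(s)=s\,\phi(s).$$

**Proposition 1 (Correlation Inequality on the Cube).** *Let $n\ge2$, $\beta>0$, $w_1,\dots,w_n\in[0,\beta]$ and $v\ge C_0\beta^2\log n$. Let $\epsilon$ be uniform on $\{\pm1\}^n$ and $X=\sum_jw_j\epsilon_j$. Then $\mathbb E[F(\epsilon)g(X)]\ge0$ for every increasing $F$.*

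If $v\ge\beta^2n^2$, then $g$ increases on the range of $X$, and this follows from Harris's inequality. In our regime $g$ increases only on an interval of length about $\beta\sqrt{\log n}$, which $X$ may rarely visit. We use Fourier analysis to build a nonnegative flow on the edges of the cube whose net inflow is almost $g(X)$. An isoperimetric inequality for a thin slab then absorbs the error. Appendix B.1 proves the proposition, and Appendix B.2 deduces the theorem.

**Remark 1.** *Theorem 1 does not use Eq. 2. With $f_t(c)=c$, it says that any $T$ independent variables in $[0,1]$ are jointly stochastically increasing in their sum, once the sum is observed with Gaussian noise of variance $C_0\log T$. The variables may be discrete or multimodal, and their laws may differ. There is no error term, and $y$ may lie arbitrarily far in the tails, where planners are queried.*

### 3.2 Closed-Form Lipschitz Constant

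Let $m(y)=\mathbb E_y\sum_tc_t$ be the expected spend at label $y$. The next result is proved in Appendix B.3.

**Theorem 2 (Lipschitz Constant of the Data).** *Under the assumptions of Theorem 1, for all $y_1<y_2$,*

$$W_1(p_\lambda(\cdot|y_1),p_\lambda(\cdot|y_2))=m(y_2)-m(y_1).\tag{3}$$

*Hence $L_D(\lambda)=\sup_ym'(y)$. If Eq. 2 holds, then*

$$\frac1{R_m}\cdot\frac{\operatorname{Var}S}{\operatorname{Var}S+\lambda^2}\le L_D(\lambda)\le a_m.\tag{4}$$

**Analysis of the Result.** Eq. 3 replaces a $T$-dimensional transport problem by a scalar regression of spend on label. By Eq. 4, the planner $p_\lambda$ meets both constraints of AIGB-Pearl on the relabeled data, with zero KL error and $L_p=a_m$. When $\operatorname{Var}S\gg\lambda^2$, the two sides of Eq. 4 differ by about the factor $a_mR_m$, so they match asymptotically for $f_t(c)=c$. The cost of the noise is that the sampled quality misses its label by $\lambda$ in root mean square, averaged over labels.

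### 3.3 Markov Trajectories

A logging policy may react to the previous step's spend, in either direction. We call $p_D$ *$\Gamma$-mixing* if it has a density $\pi(c_1)\prod_{t<T}K_t(c_t,c_{t+1})$ with respect to a product measure, where $K_t>0$ and

$$K_t(x,z)K_t(x',z')\le\Gamma\,K_t(x,z')K_t(x',z)\qquad\text{for all }x,x',z,z'.$$

The case $\Gamma=1$ is independence. Appendix B.4 proves the following bound.

**Theorem 3 (Horizon-Free Bound for Markov Data).** *Let $p_D$ be $\Gamma$-mixing and let Eq. 2 hold. If $\lambda^2\ge32C_0\Gamma^2b^2\log^3T$, then $L_D(\lambda)\le200\,\Gamma^3a_m$.*

## 4 Noise Level Examination

Would less noise suffice? An explicit example, analyzed in Appendix B.5, shows that only the constant can be improved in Theorems 1 and 2.

**Theorem 4 (Logarithmic Variance Is Necessary).** *For all $T\ge2$ and $b,\lambda>0$, there are independent costs in $[0,b]$, each taking at most two values, such that with $f_t(c)=c$,*

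$$L_D(\lambda)\ge\frac{\sqrt T}{200}\exp\big(-2\pi^2\max\{1,\lambda^2/b^2\}\big).\tag{5}$$

*If the right side exceeds $2\log(2T+2)$, the conclusion of Theorem 1 fails for these costs.*

Here $a_m=R_m=1$, and the budget is respected when $b\le1/T$. For fixed $\varepsilon\in(0,1)$ and large $T$, the worst case over independent costs with $f_t(c)=c$ is as follows.

| Noise variance $\lambda^2/b^2$ | Lipschitz constant | Monotonicity |
|---|---|---|
| at most $(1-\varepsilon)\log T/(4\pi^2)$ | at least $T^{\varepsilon/2}/200$ | can fail |
| at least $C_0\log T$ | at most $1$ | always holds |

## 5 Conclusions

For independent steps, label noise of variance $\Theta(b^2\log T)$ is necessary and sufficient to guarantee a monotone conditional law with a horizon-free Lipschitz constant.

The results are theoretical, and $C_0$ is too large to guide the choice of noise at $T=96$. They concern $W_1$ itself, while the synchronous-coupling estimate used to train AIGB-Pearl may be larger. They do not cover the dependence caused by suspending bids when the budget runs out. The sharp threshold constant and the optimal power of $\log T$ for Markov data remain open.

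## A Related Works

### A.1 Monotonicity Given a Sum

Efron (1965) proved that independent log-concave variables increase stochastically with their sum. For log-concave rewards, this gives monotonicity of the reward vector at every noise level. Saumard and Wellner (2018) and Pellerey and Navarro (2022) extend the property under conditions on the shape of the joint density. Denuit and Robert (2021) study an asymptotic version for long sums with smooth densities. To our knowledge, Theorem 1 is the first result that identifies the noise level giving exact joint monotonicity for all bounded laws.

Pomatto et al. (2020) show that independent noise can create stochastic dominance between two real random variables. Our comparison is between high-dimensional conditional laws. For two-point costs, $p_\lambda$ is a rank-one antiferromagnetic Ising model. The mixing of such models is studied by Anari et al. (2024) and Mikulincer and Sohn (2025).

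### A.2 Borrowed Techniques

Perturbing continuous labels is an existing training device (Ding et al., 2021). The two-copy argument follows the duplicate-variable method of Ginibre (1970), and Saumard and Wellner (2014) use symmetrization for a special case of Efron's theorem. Lemma 2 follows the approach of Morris and Sinclair (2004), who route paths while keeping a weighted sum balanced. We balance the paths by a mountain-climbing argument (see Goodman et al., 1989). The blocks in Appendix B.4 are the one-dimensional case of the representation of Fortuin and Kasteleyn (1972).

## B Theoretical Proofs

### B.1 Proof of Proposition 1

By scaling, take $\beta=1$. Note that $v>6\cdot10^7$. Put $X_j=X-w_j\epsilon_j$ and $\partial_jF=\frac12(F|_{\epsilon_j=1}-F|_{\epsilon_j=-1})$. For every function $J$,

$$\mathbb E[F\,\epsilon_jJ(X_j)]=\mathbb E[\partial_jF\cdot J(X_j)].\tag{6}$$

For increasing $F$, define

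$$\mathcal E(F)=\sum_jw_j\,\mathbb E\big[\partial_jF\cdot\mathbf 1\{|X_j|\le7\}\big]\ge0.$$

We use two standard facts.

- **Harris's inequality** (Harris, 1960). Two increasing functions of independent signs have nonnegative covariance.
- **Planar duality** (see Kesten, 1982, Chapter 2). Color the vertices of a rectangular grid good or bad, with two opposite corners good. Either a nearest-neighbor path of good vertices joins these corners, or a path of bad vertices, with diagonal steps allowed, joins the two boundary arcs between them.

The proof needs four lemmas. The first two hold on any cube of dimension $d\le n$ with weights in $[0,1]$. In both, $\Sigma=\{|X|\le2\}$.

**Lemma 1 (Tails Are Controlled by the Slab).** *If $f\ge0$ is decreasing, then $\mathbb E[f\mathbf 1\{X>2\}]\le\frac n2\mathbb E[f\mathbf 1_\Sigma]$. The same holds for increasing $f\ge0$ and the event $\{X<-2\}$. Moreover, $\mathbb P(\Sigma)\ge1/(n+1)$.*

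*Proof.* Let $\Lambda=\sum_jw_j\epsilon_j\mathbf 1\{X_j\ge0\}$. By Eq. 6, $\mathbb E[f\Lambda]\le0$. We have $\Lambda=X$ on $\{X>2\}$, $\Lambda=0$ on $\{X<-2\}$, and $\Lambda\ge-n$ on $\Sigma$. This gives the first claim. The second follows by replacing $\epsilon$ with $-\epsilon$, and the third by taking $f=1$ in both. ∎

**Lemma 2 (Isoperimetry of the Slab).** *For increasing $F$ and $\bar F=\mathbb E[F|\Sigma]$,*

$$\mathbb E\big[|F-\bar F|\mathbf 1_\Sigma\big]\le2n^3\sum_j\mathbb E\big[\partial_jF\cdot\mathbf 1\{|X_j|\le6\}\big].$$

*Proof.* We first join any distinct $x,x'\in\Sigma$ by a path inside $\{|X|\le6\}$. Let $D$ be the set of the $N$ coordinates where they differ, in its natural cyclic order. Flipping $j\in D$ changes $X$ by $-2w_jx_j$. Subtract the average of these $N$ increments from each of them. The centered increments sum to zero and have modulus at most $4$. Start the cycle at a minimum of their partial sums, so that the partial sums satisfy $P_0=P_N=0$ and $P_l\ge0$. Let $P_k$ be the largest.

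On the grid $\{0,\dots,k\}\times\{k,\dots,N\}$, put $H(l,l')=P_{l'}-P_l$, and call a vertex good if $|H|\le4$. The corners $(k,k)$ and $(0,N)$ are good. On the arc $\{l=0\}\cup\{l'=k\}$ we have $H\ge0$. On the arc $\{l=k\}\cup\{l'=N\}$ we have $H\le0$. One step, diagonal or not, changes $H$ by at most $8$, so $H$ has constant sign along a bad path. By planar duality, a good path joins the two corners.

Map $(l,l')$ to the point obtained from $x$ by flipping the coordinates of $D$ in positions $l+1,\dots,l'$. At this point, $X$ equals $H(l,l')$ plus a convex combination of $X(x)$ and $X(x')$. After erasing loops, we obtain a simple path from $x$ to $x'$ inside $\{|X|\le6\}$.

A vertex on the path, the set $D$, and the flipped cyclic interval of $D$ together determine $(x,x')$. Hence each edge lies on at most $2^d(n^2+1)$ paths. Summing the increments of $F$ along the paths gives, for independent uniform $x,x'$,

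$$\mathbb E\big[|F(x)-F(x')|\mathbf 1_\Sigma(x)\mathbf 1_\Sigma(x')\big]\le(n^2+1)\sum_j\mathbb E\big[\partial_jF\cdot\mathbf 1\{|X_j|\le6\}\big].$$

The left side is at least $\mathbb P(\Sigma)\,\mathbb E[|F-\bar F|\mathbf 1_\Sigma]$. Now use Lemma 1 and $(n+1)(n^2+1)\le2n^3$. ∎

**Lemma 3 (Absorbing a Residual).** *Let $r:\{\pm1\}^n\to\mathbb R$ satisfy $\mathbb Er=0$, $|r|\le\eta$, and $|\partial_jr|\le\eta w_j$ for all $j$. Suppose that $Xr\ge0$ whenever $|X|\ge1$. Then $\mathbb E[Fr]\ge-3n^5\eta\,\mathcal E(F)$ for every increasing $F$.*

*Proof.* Call $j$ heavy if $w_j\ge1/n$, and light otherwise. Split $\epsilon=(x,z)$ and $X=X^{\mathrm h}(x)+X^{\mathrm l}(z)$ accordingly, so that $|X^{\mathrm l}|\le1$. Put

$$\Sigma=\{x:|X^{\mathrm h}(x)|\le2\},\qquad\bar F(z)=\mathbb E_x[F|\Sigma],\qquad\bar r(z)=\mathbb E_xr.$$

Then $\mathbb E[Fr]=\mathbb E[(F-\bar F)r]+\mathbb E[\bar F\bar r]$.

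**(1) Heavy coordinates.** The assumptions on the size and sign of $r$ give

$$(F-\bar F)r\ge-\eta\Big[|F-\bar F|\mathbf 1_\Sigma+(\bar F-F)_+\mathbf 1\{X^{\mathrm h}>2\}+(F-\bar F)_+\mathbf 1\{X^{\mathrm h}<-2\}\Big].$$

For fixed $z$, Lemma 1 bounds the $x$-expectation of the bracket by $(1+n/2)\,\mathbb E_x[|F-\bar F|\mathbf 1_\Sigma]$. Apply Lemma 2 to the heavy cube and average over $z$. Since $1+n/2\le n$, $|X^{\mathrm l}|\le1$, and $1\le nw_j$ for heavy $j$, we get $\mathbb E[(F-\bar F)r]\ge-2n^5\eta\,\mathcal E(F)$.

**(2) Light coordinates.** Both $\bar F$ and $\bar r+\eta X^{\mathrm l}$ are increasing in $z$, and the latter has mean zero. Harris's inequality gives

$$\mathbb E[\bar F\bar r]\ge-\eta\sum_{j\text{ light}}w_j\mathbb E\,\partial_j\bar F=-\frac{\eta}{\mathbb P(\Sigma)}\sum_{j\text{ light}}w_j\mathbb E[\partial_jF\cdot\mathbf 1_\Sigma]\ge-(n+1)\eta\,\mathcal E(F).$$

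Adding the two bounds proves the lemma. ∎

From now on, let $U=v+\sum_jw_j^2$, $\kappa=v/U\in[\frac1{n+1},1]$ and $\alpha=1/200$. Let $\rho(\xi)=\sqrt{v/2\pi}\,e^{-v\xi^2/2}$ and $\chi(\xi)=\prod_j\cos(w_j\xi)$. Then

$$\phi(s)=\int\rho(\xi)\cos(\xi s)\,\mathrm d\xi,\qquad g(s)=\int v\xi\rho(\xi)\sin(\xi s)\,\mathrm d\xi,\qquad\int_{|\xi|>1}v\xi^2\rho(\xi)\,\mathrm d\xi\le e^{-v/3}.\tag{7}$$

**Lemma 4 (An Approximate Flow).** *There are smooth even real functions $\psi_j$ and a smooth function $g_1$ such that:*

- *(a) $g(X)=\kappa\sum_jw_j\epsilon_j\psi_j(X_j)+g_1(X)$, with $|g_1|,|g_1'|\le e^{-v/3}$;*
- *(b) $|\psi_j(s)|,|\psi_j'(s)|\le6\,\phi(\min\{|s|,2\alpha v\})$ for all $s$;*
- *(c) $\psi_j(s)\ge\phi(s)/4$ for $|s|\le2\alpha v$.*

*Proof.* **(1) Construction.** The function $q(\zeta)=v\zeta-\sum_j\log\cos(w_j\sqrt{2\zeta})$ is analytic near the disc $|\zeta|\le1/2$. For complex $|\xi|\le1$ and real $s$, define

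$$A(\xi)=U\int_{\xi^2/2}^{1/2}e^{q(\xi^2/2)-q(\zeta)}\,\mathrm d\zeta,\qquad B_j(\xi)=\frac{A(\xi)}{\cos(w_j\xi)},\qquad\psi_j(s)=\int_{-1}^1B_j(\xi)\rho(\xi)e^{\mathrm i\xi s}\,\mathrm d\xi.$$

Since $B_j$ is real and even on $[-1,1]$, $\psi_j$ is real and even.

**(2) The identity.** Put $h=\kappa A\rho$. As $\rho\chi=\sqrt{v/2\pi}\,e^{-q(\xi^2/2)}$, we have $(h\chi)'=-v\xi\rho\chi$ and $h(\pm1)=0$. Also,

$$\frac{\epsilon_je^{\mathrm i\xi X_j}}{\cos(w_j\xi)}=e^{\mathrm i\xi X}\big(\epsilon_j-\mathrm i\tan(w_j\xi)\big).$$

Multiplying by $w_jh$, summing over $j$ and integrating by parts gives

$$\kappa\sum_jw_j\epsilon_j\psi_j(X_j)=\int_{-1}^1h\Big(X+\mathrm i\frac{\chi'}{\chi}\Big)e^{\mathrm i\xi X}\mathrm d\xi=\mathrm i\int_{-1}^1\frac{(h\chi)'}{\chi}e^{\mathrm i\xi X}\mathrm d\xi=\int_{-1}^1v\xi\rho\sin(\xi X)\,\mathrm d\xi.$$

By Eq. 7, (a) holds with $g_1(s)=\int_{|\xi|>1}v\xi\rho\sin(\xi s)\,\mathrm d\xi$.

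**(3) Bounds on $B_j$.** The Taylor coefficients of $\tan$ and $\sec$ are nonnegative. Hence, on the discs above,

$$|q'-U|\le(\tan1-1)U\le0.56\,U,\qquad|\sec(w_j\xi)|\le\sec1<2.$$

Let $\xi$ lie in $[-1,1]$ or in the disc $|\xi|\le1/2$, and put $\omega=(1-\xi^2)/2$. Then $\operatorname{Re}\omega\ge0.96|\omega|$. So for $u\in[0,1]$,

$$\operatorname{Re}\big[q(\xi^2/2+u\omega)-q(\xi^2/2)\big]\ge0.4\,uU|\omega|.$$

Integrating along this segment gives $|A(\xi)|\le2.5$, and therefore $|B_j(\xi)|\le5$. Moreover, $B_j(0)\ge U\int_0^{1/2}e^{-1.56U\zeta}\mathrm d\zeta\ge1/2$. By the Schwarz lemma, $|B_j(\xi)-B_j(0)|\le20|\xi|$ for $|\xi|\le1/2$.

**(4) Contour shift.** Let $s\ge0$ and $a=\min\{s/v,2\alpha\}$. In the integral for $\psi_j$, replace $[-\frac14,\frac14]$ by the other three sides of the rectangle of height $a$ above it. For $0\le u\le a$,

$$\big|\rho(x+\mathrm iu)e^{\mathrm i(x+\mathrm iu)s}\big|=\rho(x)e^{vu^2/2-us}\le\rho(x)\phi(vu).$$

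Thus the top side contributes at most $5\phi(va)$ in modulus. The rest of the contour has length at most $2$ and satisfies $|x|\ge1/4$. It contributes at most $10\rho(1/4)\le0.01\,\phi(2\alpha v)$. This proves (b) for $\psi_j$. The same argument with $\mathrm i\xi B_j$ in place of $B_j$ proves it for $\psi_j'$.

If $s\le2\alpha v$, the top side contributes exactly $\phi(s)\int_{-1/4}^{1/4}B_j(x+\mathrm ia)\rho(x)\,\mathrm dx$. The real part of this integral is at least $0.49-20(2\alpha+v^{-1/2})\ge0.28$. This proves (c). ∎

*Proof of Proposition 1.* The functions $\psi_j$ may be negative far from the origin. We cut them off slowly enough that the resulting error has the sign required by Lemma 3. Put

$$\delta=e^{-\alpha^2v/50}\le n^{-50},\qquad\sigma(s)=\min\{1,\delta e^{s^2/(50v)}\},\qquad J_j=\kappa w_j(1-\sigma)\psi_j.$$

Since $\sigma(s)=1$ for $|s|\ge\alpha v$, Lemma 4(c) shows that $J_j\ge0$ everywhere and $J_j\ge\kappa w_j/5$ on $[-7,7]$. Define

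$$r=g(X)-\sum_j\epsilon_jJ_j(X_j)=g_1(X)+\kappa\sum_jw_j\epsilon_j(\sigma\psi_j)(X_j).\tag{8}$$

This function is odd in $\epsilon$, so $\mathbb Er=0$.

**(1) Size of $r$.** For all $s$ we have $\sigma(s)\phi(\min\{|s|,2\alpha v\})\le\delta$, and $|\sigma'|\le\sigma$ almost everywhere. By Lemma 4(b), $\sigma\psi_j$ is bounded by $6\delta$ and is $12\delta$-Lipschitz. As $e^{-v/3}\le\delta$, Eq. 8 gives $|r|\le\eta$ and $|\partial_jr|\le\eta w_j$ with $\eta=13n\delta$.

**(2) Sign of $r$.** If $|X|\ge\alpha v+1$, then every $J_j(X_j)$ vanishes and $r=g(X)$. If $1\le|X|\le\alpha v+1$, use Lemma 4(a) to write

$$r=\sigma(X)g(X)+(1-\sigma(X))g_1(X)+\kappa\sum_jw_j\epsilon_j\psi_j(X_j)\big[\sigma(X_j)-\sigma(X)\big].\tag{9}$$

On $[X-1,X+1]\subset[-2\alpha v,2\alpha v]$, the logarithmic derivatives of $\phi$ and $\sigma$ have modulus at most $0.01$. On this interval we also have $|\sigma'(s)|\le|s|\sigma(s)/(25v)$ and $|s|\le2|X|$. Therefore

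$$|\psi_j(X_j)|\le6\cdot1.02\,\phi(X),\qquad|\sigma(X_j)-\sigma(X)|\le1.02\,w_j\frac{2|X|}{25v}\sigma(X).$$

Since $\kappa\sum_jw_j^2\le v$, the last term of Eq. 9 has modulus at most $\frac12\sigma(X)|g(X)|$. The middle term has modulus at most $e^{-v/3}\le\frac12\delta\phi(2\alpha v)\le\frac12\sigma(X)|g(X)|$. Hence $Xr\ge0$ whenever $|X|\ge1$.

**(3) Conclusion.** By Eq. 6 and Lemma 3,

$$\mathbb E[Fg(X)]=\sum_j\mathbb E[\partial_jF\cdot J_j(X_j)]+\mathbb E[Fr]\ge\Big(\frac1{5(n+1)}-39n^6\delta\Big)\mathcal E(F)\ge0.\qquad∎$$

### B.2 Proof of Theorem 1

Set $v=2\lambda^2$. Let $\tau,\tau'$ be independent with law $p_D$ and qualities $S,S'$, and put $X=S-S'$. The product of their likelihoods is

$$e^{-[(y-S)^2+(y-S')^2]/2\lambda^2}=\Omega\,\phi(X),\qquad\Omega=e^{-(2y-S-S')^2/2v}.$$

Let $\Pi$ record $c_t^-=\min\{c_t,c_t'\}$ and $c_t^+=\max\{c_t,c_t'\}$ for all $t$. Then $\Omega$ is a function of $\Pi$. Differentiating under the integral gives

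$$\frac{\mathrm d}{\mathrm dy}\mathbb E_yF=\frac{\operatorname{Cov}_y(F,S)}{\lambda^2}=\frac2v\cdot\frac{\mathbb E\big[\Omega\,\mathbb E[F(\tau)g(X)\mid\Pi]\big]}{\mathbb E\big[\Omega\,\mathbb E[\phi(X)\mid\Pi]\big]}.\tag{10}$$

Let $\epsilon_t$ be the sign of $c_t-c_t'$, with ties broken by independent fair coins. Then

$$X=\sum_t\Delta_t\epsilon_t,\qquad\Delta_t=f_t(c_t^+)-f_t(c_t^-)\in[0,b].$$

Everything so far holds for any $p_D$. For independent steps, $\epsilon$ is uniform given $\Pi$. Also, $F(\tau)$ is an increasing function of $\epsilon$. By Proposition 1, the numerator in Eq. 10 is nonnegative. ∎

### B.3 Proof of Theorem 2

If $G$ is 1-Lipschitz, then $\sum_tc_t-G(\tau)$ is increasing. Theorem 1 gives $\mathbb E_{y_2}G-\mathbb E_{y_1}G\le m(y_2)-m(y_1)$, with equality for $G=\sum_tc_t$. By Kantorovich–Rubinstein duality, $W_1$ is the supremum of the left side over such $G$. This proves Eq. 3.

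Let $\mu(y)=\mathbb E_yS$. By Eq. 2, both $a_mS-\sum_tc_t$ and $R_m\sum_tc_t-S$ are increasing. Hence $\mu'/R_m\le m'\le a_m\mu'$, and it remains to bound $\mu'$.

**(1) Upper bound.** We have $\mu'=\operatorname{Var}_y(S)/\lambda^2$ and $g'(s)=(1-s^2/v)\phi(s)$. In the notation of Appendix B.2, this gives

$$1-\mu'(y)=\frac{\mathbb E[\Omega\,g'(X)]}{\mathbb E[\Omega\,\phi(X)]}.$$

Given $\Pi$, add one more coordinate with weight $w\in(0,b]$. Since $v\ge C_0b^2\log(T+1)$, Proposition 1 applies to $F=\epsilon_{T+1}$ and gives $\mathbb E[g(X+w)-g(X-w)\mid\Pi]\ge0$. Dividing by $2w$ and letting $w\to0$ yields $\mathbb E[g'(X)\mid\Pi]\ge0$. Thus $\mu'\le1$.

**(2) Lower bound.** We have

$$\operatorname{Var}S=\operatorname{Cov}(\mu(Y),Y)\le(\sup\mu')\operatorname{Var}Y=(\sup\mu')(\operatorname{Var}S+\lambda^2).\qquad∎$$

### B.4 Proof of Theorem 3

**Lemma 5 (Two Fourier Estimates).** *Under the assumptions of Proposition 1, with $U=v+\sum_jw_j^2$,*

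$$\mathbb E\phi(X)\ge\tfrac12(v/U)^{1/2},\qquad\mathbb E[\epsilon_jg(X)]\le3w_j(v/U)^{3/2}.$$

*Proof.* Scale so that $\beta=1$. On $[-1,1]$ we have $e^{-x^2}\le\cos x\le e^{-x^2/2}$. By Eq. 7,

$$\mathbb E\phi(X)=\int\rho\chi\ge\Big(\frac v{2U}\Big)^{1/2}-2e^{-v/3},$$

$$\mathbb E[\epsilon_jg(X)]=\int v\xi\rho\sin(w_j\xi)\prod_{l\ne j}\cos(w_l\xi)\,\mathrm d\xi\le w_j\Big[\Big(\frac v{U-1}\Big)^{3/2}+e^{-v/3}\Big].$$

Both claims follow, because $v/U\ge1/(n+1)$ and $v\ge C_0\log n$. ∎

*Proof of Theorem 3.* Let $G$ be 1-Lipschitz, and keep the notation of Appendix B.2. By Eq. 10 and duality, it suffices to prove

$$\mathbb E[G(\tau)g(X)\mid\Pi]\le100\,\Gamma^3a_mv\;\mathbb E[\phi(X)\mid\Pi].\tag{11}$$

We condition on $\Pi$ throughout. Put $V_0=\sum_t\Delta_t^2$ and $U_0=v+V_0$.

**(1) Random blocks.** In the joint density of $(\tau,\tau')$, the factor $K_t(c_t,c_{t+1})K_t(c_t',c_{t+1}')$ depends only on $\epsilon_t\epsilon_{t+1}$. Its two values have a ratio in $[1/\Gamma,\Gamma]$. So $\epsilon_1$ and the products $\epsilon_t\epsilon_{t+1}$ are independent, $\epsilon_1$ is fair, and each product takes each value with probability at least $1/(1+\Gamma)$.

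We may therefore generate the signs as follows. Independently *cut* each link $(t,t+1)$, with a probability that is at least $2/(1+\Gamma)\ge1/\Gamma$. At a cut the product is a fair sign, and otherwise it takes its likelier value.

The cuts divide time into blocks $I_j$. Put $D_j=\sum_{t\in I_j}\Delta_t$. Given the cuts, $\tau$ is a function of independent fair block signs $\epsilon_j'$. We orient them so that $X=\sum_jw_j\epsilon_j'$ with $0\le w_j\le D_j$. For a singleton block, $w_j=D_j$. Let $U=v+\sum_jw_j^2$ and $Q=\sum_jD_j^2$. Then

$$\mathbb EQ\le\sum_{s,t}\Delta_s\Delta_t(1-1/\Gamma)^{|s-t|}\le2\Gamma V_0.\tag{12}$$

**(2) A good event.** Let $\ell=\lceil6\Gamma\log T\rceil\le8\Gamma\log T$. Let $\mathcal A$ be the event that every block has at most $\ell$ steps and that $U\ge U_0/(4\Gamma^2)$. The first condition fails with probability at most $Te^{-\ell/\Gamma}\le T^{-5}$.

For the second condition, choose the parity class of steps that carries at least half of $V_0$. Steps in this class are singleton blocks independently, each with probability at least $\Gamma^{-2}$. The sum of $\Delta_t^2$ over these singletons has mean $\nu\ge V_0/(2\Gamma^2)$. It is enough to have $U\ge(v+\nu)/2$, which is automatic if $\nu\le v$. If $\nu>v$, the Chernoff bound shows that the sum falls below $\nu/2$ with probability at most $e^{-\nu/(8b^2)}\le T^{-5}$. Thus $\mathbb P(\mathcal A^c)\le2T^{-5}\le1/16$.

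On $\mathcal A$, Proposition 1 and Lemma 5 apply with $\beta=\ell b$ and $n=T$, after padding with zero weights.

**(3) Right side of Eq. 11.** By Eq. 12 and Markov's inequality, $\mathbb P(U>4\Gamma U_0)\le1/2$. Lemma 5 then gives

$$\mathbb E\phi(X)\ge\frac7{16}\cdot\frac12\Big(\frac v{4\Gamma U_0}\Big)^{1/2}\ge\frac1{10}\Big(\frac v{\Gamma U_0}\Big)^{1/2}.$$

**(4) Left side of Eq. 11.** By Eq. 2, flipping $\epsilon_j'$ changes $G$ by at most $a_mD_j$. So $\frac{a_m}2\sum_jD_j\epsilon_j'-G$ is increasing in $\epsilon'$. On $\mathcal A$, Proposition 1, Lemma 5 and the Cauchy–Schwarz inequality give

$$\mathbb E[Gg(X)\mid\text{cuts}]\le\frac{3a_m}2\Big(\frac vU\Big)^{3/2}\sum_jD_jw_j\le\frac{3a_mv^{3/2}\sqrt Q}{2U}\le\frac{6a_m\Gamma^2v^{3/2}\sqrt Q}{U_0}.$$

By Eq. 12, the event $\mathcal A$ contributes at most $9a_m\Gamma^{5/2}v^{3/2}U_0^{-1/2}$.

For any cuts, $g(X)$ has mean zero, $|g|\le\sqrt v$, and $G$ varies by at most $a_mTb\le a_mT\sqrt v$. Since $U_0\le(T+1)v$, the event $\mathcal A^c$ contributes at most $2T^{-4}a_mv\le a_mv^{3/2}U_0^{-1/2}$. In total, $\mathbb E[Gg(X)]\le10a_m\Gamma^{5/2}v^{3/2}U_0^{-1/2}$. Together with step (3), this proves Eq. 11. ∎

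### B.5 Proof of Theorem 4

Scaling costs and labels together does not change $L_D(\lambda)$, and neither does translating the costs. So we may assume $\min\{b,\lambda\}=1$ and use centered costs of range at most $1$. Now $\lambda\ge1$, and we must prove $L_D(\lambda)\ge\sqrt Te^{-2\pi^2\lambda^2}/200$.

Let $n\ge T/5$ be the largest odd integer with $2n\le T$, and let $\theta=1/(2\pi\sqrt n)$. With independent fair signs $\epsilon_t$, put $c_t=\epsilon_t/2$ for $t\le n$, $c_t=(1-\theta)\epsilon_t/2$ for $n<t\le2n$, and $c_t=0$ otherwise. The function

$$G=\sum_{t\le n}\epsilon_t-\sum_{n<t\le2n}\epsilon_t$$

is $2.4$-Lipschitz in $\tau$. Let $M(y)=\mathbb E_yG$ and let $p$ be the density of $Y$.

**(1) A formula for the slope.** Put $\gamma(\xi)=\cos(\xi/2)\cos((1-\theta)\xi/2)$. The sine subtraction formula gives $\mathbb E[Ge^{\mathrm i\xi S}]=\mathrm in\sin(\theta\xi/2)\gamma(\xi)^{n-1}$. By symmetry $M(0)=0$, so Fourier inversion of $Mp$ yields

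$$M'(0)=\frac n{2\pi p(0)}\int\xi\sin(\theta\xi/2)\,\gamma(\xi)^{n-1}e^{-\lambda^2\xi^2/2}\,\mathrm d\xi.$$

**(2) Estimating the slope.** Since $n-1$ is even, the integrand is nonnegative for $|\xi|\le2\pi/\theta$. Consider the window $[2\pi-n^{-1/2},2\pi]$. There, both arguments of the cosines lie within $n^{-1/2}$ of $\pi$, so $\gamma\ge1-1/n$ and $\gamma^{n-1}\ge1/e$. Also, $\xi\sin(\theta\xi/2)\ge\theta\xi^2/\pi\ge7\theta$. The window therefore contributes at least $0.4\,e^{-2\pi^2\lambda^2}/n$ to the integral. The region $|\xi|>2\pi/\theta$ contributes at most $2e^{-8\pi^4\lambda^2n}\le0.1\,e^{-2\pi^2\lambda^2}/n$ in modulus.

The sum of the first $n$ costs is a shifted binomial variable, whose atoms are at most $n^{-1/2}$. The $\mathcal N(0,\lambda^2)$ density sums to at most $1+1/\sqrt{2\pi}\le1.4$ over any translate of $\mathbb Z$. Hence $p(0)\le1.4\,n^{-1/2}$, and

$$L_D(\lambda)\ge\frac{M'(0)}{2.4}\ge\frac{0.3\sqrt n}{2.4\cdot2.8\pi}e^{-2\pi^2\lambda^2}\ge\frac{\sqrt T}{200}e^{-2\pi^2\lambda^2}.$$

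**(3) Failure of monotonicity.** The function $S-G/2.4$ is increasing. If the conclusion of Theorem 1 held, we would have $M'(0)/2.4\le\mathbb E_0[S^2]/\lambda^2$. Lemma 1 gives $\mathbb P(|S|\le1)\ge1/(T+1)$. By Jensen's inequality,

$$\frac{\mathbb E_0[S^2]}{\lambda^2}\le2\log\mathbb E_0e^{S^2/2\lambda^2}=-2\log\mathbb Ee^{-S^2/2\lambda^2}\le2\log(2T+2).$$

This contradicts step (2) whenever the right side of Eq. 5 exceeds $2\log(2T+2)$. ∎
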